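# Instantaneous Normal Modes of the three-dimensional $r^{-12}$ liquid: localization in both tails and its failure at zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Instantaneous Normal Modes of a liquid are the eigenvectors of the Hessian of its potential energy at an equilibrium configuration. Their localization has been studied numerically, and in approximations which make the couplings independent. Here the true Hessian is treated, for the potential $r^{-m}$ with $m>d$, in any translation-invariant Gibbs state in $\mathbb R^d$, at any positive temperature and activity. If $m>5d/2-2$, the spectrum outside a bounded interval is pure point and dynamically localized. For every $m>d$, the localization moments of order $q>d$ are infinite on each neighbourhood of zero. The tails of the integrated spectrum are computed asymptotically. If $m>7d/2-2$, typical modes far in the tails are vibrations of single pairs, with inverse participation ratio tending to $1/2$. All these results cover $d=3$, $m=12$.

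## 1. Introduction

This work establishes Anderson localization in the tails of the Instantaneous Normal Modes (INM) spectrum of an equilibrium soft-sphere liquid, with no approximation on the correlations between particles.

The INM approach describes short-time motion in a liquid through the Hessian of the potential energy [1]. Positive eigenvalues correspond to vibrations and negative ones to unstable directions. Bembenek and Laird [2] argued that localized and extended unstable modes play different roles in diffusion. Since then the localization edges have been a recurrent object of simulations [3, 4].

Cavagna, Giardina and Parisi [5, 6] proposed an analytic theory designed to reach the localized sector. They replaced the Hessian by a "scrambled" matrix with independent couplings and computed its spectrum in one dimension. Numerically they found localized tails around an extended centre, with the right tail carried by close pairs. They left open the analytic study of localization and the extension to three dimensions. The scrambled three-dimensional model was later solved numerically in [7].

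Scrambling turns the liquid into a locally tree-like graph, so it cannot decide what happens in space. The true Hessian also lies outside the usual theory of random operators. It has no random potential to average over. Its couplings are unbounded, long ranged and, for $d\ge2$, indefinite. Finally, the positions follow a Gibbs measure for which no decay of correlations is known at liquid densities.

We prove three results, stated for general $d$ and $m$ in Section 2. For $d=3$ and $V(r)=r^{-12}$ they say the following, in every translation-invariant Gibbs state.

- Beyond a threshold, both the stable and the unstable modes have pure point spectrum, and their localization moments of order $q<13/2$ are finite.
- The same moments, for $q>3$, are infinite on every neighbourhood of zero.
- Far in either tail, the modes are asymptotically those of isolated pairs, and their number is given by an explicit formula.

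Thus, for $3<q<13/2$, one quantity distinguishes the tails from the centre at every temperature. We do not prove that there is a whole interval of extended modes.

Section 3 describes the method, and Sections 4–6 prove the three results. Section 7 compares them with earlier work.

## 2. General setting

Let $V(x)=|x|^{-m}$ on $\mathbb R^d$. Throughout, $m>d$ and $a=m+2$. For a locally finite configuration $X\subset\mathbb R^d$, the Hessian acts on displacements $\psi:X\to\mathbb C^d$ by

$$
(A\psi)_x=\sum_{y\ne x}J(x-y)(\psi_x-\psi_y),\qquad J(x)=m|x|^{-a}\big(a\,\hat x\hat x^{T}-1\big).\tag{1}
$$

It is a sum of terms, one for each pair or *bond* $\{x,y\}$. The matrix $J(x)$ has the radial eigenvalue $m(m+1)|x|^{-a}$ and $d-1$ transverse eigenvalues $-m|x|^{-a}$. Put

$$
U(x)=\sum_{y\in X\setminus\{x\}}|x-y|^{-m},\qquad W(x)=\sum_{y\in X\setminus\{x\}}|x-y|^{-a}\le U(x)^{a/m}.
$$

We write $B(u,r)$ for an open ball and $Q=[0,1)^d$. For a set $Z$, let $|Z|$ be its volume, $n(Z)$ the number of particles in it, and $Z^r$ its open $r$-neighbourhood. Set $\|\psi\|_Z=\|\mathbf 1_Z\psi\|_{\ell^2}$. Sums over $x\in Z$ run over particles. The Hessian of the particles in a ball $B$, with all others removed, is $A^B$.

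A *Gibbs state* with inverse temperature $\beta>0$ and activity $z>0$ will mean a translation-invariant point process of finite density $\rho$ with the following property. Given the configuration outside a bounded set $B$, the configuration inside has density proportional to $e^{-\beta H_B}$ with respect to the Poisson process of intensity $z$. Here $H_B$ is the energy of the pairs with at least one particle in $B$. Such states exist for all $\beta$ and $z$ [8]. We assume neither uniqueness nor mixing, and write $\mathbb P_B,\mathbb E_B$ for the conditional law and expectation.

The definition gives the Georgii–Nguyen–Zessin formula [9]: for $F\ge0$,

$$
\mathbb E\sum_{x\in X}F(x,X\setminus\{x\})=z\int\mathbb E\big[F(x,X)e^{-\beta U(x)}\big]\,dx.\tag{2}
$$

It also holds for $\mathbb E_B$ if $F$ vanishes for $x\notin B$.

The rescaling $X\mapsto z^{1/d}X$ changes $\beta$, sets the activity to one, and multiplies $A$ by $z^{-a/d}$. **Outside the statements of the theorems we take $z=1$.** Since $V\ge0$, iterating (2) shows that all correlation functions, conditional or not, are at most one. Hence $\mathbb E_B2^{n(B)}\le e^{|B|}$ and, for $s>0$,

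$$
\mathbb E_B\,n(B)^2\le|B|+|B|^2,\qquad \mathbb P_B\big(n(B)>3|B|\big)\le e^{-|B|},\qquad \mathbb E_B\sum_{x\in B}(\beta U(x))^s\le C_s|B|.\tag{3}
$$

These bounds are uniform in $\beta$ and in the exterior configuration.

Almost surely, $A$ is essentially self-adjoint on finitely supported vectors. To see this, let $0\le\chi_R\le1$ be $R^{-1}$-Lipschitz, equal to one on $B(0,R)$ and to zero outside $B(0,2R)$. Then

$$
\sum_y\|J(x-y)\|\,|\chi_R(x)-\chi_R(y)|\le
\begin{cases}CR^{-1}U(x)^{1+1/m},&|x|<3R,\\ C\,n(B(0,2R))\,|x|^{-a},&|x|\ge3R.\end{cases}\tag{4}
$$

By (3) and the Schur test, $\|[A,\chi_R]\|\to0$ in probability, hence almost surely along a subsequence. Along it, $\chi_R\psi\to\psi$ in graph norm for every $\psi$ in the domain of $A^*$. We denote the closure again by $A$.

Let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. The INM spectrum per unit volume and the *localization moment* of order $q$ are

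$$
\mathcal D(I)=\mathbb E\sum_{x\in Q}\operatorname{tr}\mathbf 1_I(A)_{xx},\qquad
M_q(I)=\mathbb E\sum_{x\in Q}\ \sup_{|f|\le\mathbf 1_I}\ \sum_y|x-y|^q\,\|f(A)_{yx}\|_2^2.\tag{5}
$$

The supremum is over Borel functions; by Fatou's lemma a countable family suffices. Finiteness of $M_q(I)$ is the usual strong form of dynamical localization. Strong resolvent convergence and translation invariance show that $\mathcal D$ is the weak limit of the mean eigenvalue counting measure of $A^B$, divided by $|B|$, as the ball $B$ grows.

**Theorem 1 (localized tails).** *Let $m>\max(d,\,5d/2-2)$. There is $\Lambda=\Lambda(d,m)$ such that, in every Gibbs state, the set $\mathcal T=\{|\lambda|\ge\Lambda z^{(m+2)/d}\}$ satisfies*

$$
M_q(\mathcal T)<\infty\qquad\text{for }\ 0<q<m+2-5d/2 .
$$

*Almost surely the spectrum of $A$ in $\mathcal T$ is pure point, with an orthonormal basis of modes obeying $\sum_y|y|^q|\psi_y|^2<\infty$ for these $q$.*

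**Theorem 2 (failure of localization at zero).** *Let $m>d$. In every Gibbs state, $M_q([-\varepsilon,\varepsilon])=\infty$ for all $q>d$ and $\varepsilon>0$.*

For the stable tail put $I_\lambda=[\lambda,\infty)$, $\kappa=2m(m+1)$ and $g=1$. For the unstable tail, when $d\ge2$, put $I_\lambda=(-\infty,-\lambda]$, $\kappa=2m$ and $g=d-1$.

**Theorem 3 (pair modes).** *Let $m>d$, and fix a Gibbs state and either tail.*

*(a) As $\lambda\to\infty$, $\mathcal D(I_\lambda)\sim g\,\nu(\lambda)$, where*

$$
\nu(\lambda)=\frac{z^2}{2}\,\mathbb E\big[e^{-2\beta U(0)}\big]\int_{\kappa|y|^{-m-2}>\lambda}e^{-\beta V(y)}\,dy .
$$

*In particular, $\log\mathcal D(I_\lambda)\sim-\beta(\lambda/\kappa)^{m/(m+2)}$.*

*(b) Assume also $m>7d/2-2$. The mean number per unit volume of pairs $\{x,y\}$ with the following property is at least $(1-o(1))\nu(\lambda)$. There are $g$ orthonormal eigenvectors of $A$, with eigenvalues in $I_\lambda$, each within $O(1/\log\lambda)$ of a unit vector of the form $(\delta_x-\delta_y)\otimes e$. Their inverse participation ratio is therefore $\sum_{x'}|\psi_{x'}|^4=\frac12+O(1/\log\lambda)$.*

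Part (a) shows in particular that, for $d\ge2$, Theorem 1 concerns a positive density of modes of each sign.

## 3. The approach

The method has two ingredients. A dilation of the liquid replaces the average over a random potential. A multiscale construction then cuts approximate eigenvectors along surfaces which avoid all resonances. In this section and the next, $C$ depends only on $d$ and $m$.

### Dilations

A dilation by $e^t$ multiplies every eigenvalue of a cluster by $e^{-at}$, whatever the signs of the couplings. This gives a Wegner estimate.

**Lemma 4.** *Let $L\ge1$, $|E|\ge1$, $\delta>0$ and $B=B(u,8L)$. Then*

$$
\frac1L\int_{4L}^{5L}\mathbb P_B\Big(\operatorname{dist}\big(E,\operatorname{spec}A^{B(u,r)}\big)\le\delta\Big)\,dr\le CL^{3d/2}\delta.\tag{6}
$$

*Proof.* We may take $u=0$ and $\delta\le1/4$. Let $v$ be a smooth vector field, compactly supported in $B$, with $v(x)=x$ on $B(0,7L)$ and $\|Dv\|\le C$. Let $\Phi_t$ be its flow, and put

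$$
\partial_v=\sum_{x\in B}v(x)\cdot\nabla_x,\qquad S=\sum_{x\in B}\operatorname{div}v(x)-\beta\,\partial_vH_B .
$$

For fixed $n(B)$, the density $e^{-\beta H_B}$ is smooth with bounded derivatives, because derivatives of $H_B$ are bounded by powers of $H_B$. Integration by parts gives $\mathbb E_BS^2=-\mathbb E_B\partial_vS$. A second integration by parts, along the field $(Dv)v$, gives

$$
\mathbb E_BS^2=\mathbb E_B\Big[\sum_{x\in B}\operatorname{tr}\big(Dv(x)^2\big)+\beta\sum_{\{x,y\}}(v(x)-v(y))\cdot J(x-y)(v(x)-v(y))\Big].
$$

Since $v$ is Lipschitz, the bracket is at most $C(n(B)+\beta H_B)$. By (3), $\mathbb E_BS^2\le CL^d$.

Choose a smooth $\phi$ with $|\phi|\le4\delta$, such that $\operatorname{sgn}(E)\phi'$ is nonnegative, supported in $[E-2\delta,E+2\delta]$, and equal to one on $[E-\delta,E+\delta]$. Fix a smooth $h\ge0$, supported in $(3,6)$ and equal to one on $[4,5]$. Abbreviate $A^{B(0,r)}$ to $A^r$.

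For small $t$ and $r\le6L$ we have $A^{e^tr}(\Phi_tX)=e^{-at}A^r(X)$. Consequently

$$
\int h(r/L)\operatorname{Tr}\phi\big(e^{-at}A^r(X)\big)\frac{dr}r=\int h(e^{-t}r/L)\operatorname{Tr}\phi\big(A^r(\Phi_tX)\big)\frac{dr}r .
$$

Take $\mathbb E_B$, change variables by $\Phi_t$ on the right, and differentiate at $t=0$. The result is

$$
a\,\mathbb E_B\int h(r/L)\operatorname{Tr}\big[A^r\phi'(A^r)\big]\frac{dr}r=\mathbb E_B\int\Big[\frac rLh'(r/L)+h(r/L)S\Big]\operatorname{Tr}\phi(A^r)\frac{dr}r .
$$

The function $\lambda\phi'(\lambda)$ is nonnegative, and at least $1/2$ on $[E-\delta,E+\delta]$. So the left side dominates a constant times the left side of (6). The right side is at most $C\delta\,\mathbb E_B[n(B)(1+|S|)]\le C\delta L^{3d/2}$. ∎

### Good and bad sites

Put $\sigma=a-d$. Until the end of Section 4 we assume $\sigma>3d/2$, which is the hypothesis of Theorem 1. Fix

$$
\gamma=\tfrac12(\sigma+3d/2),\qquad p=\tfrac12(\gamma-3d/2),\qquad N=\lceil4\sigma/p\rceil,\qquad \ell=30N .
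$$

For a length $L_0$ to be chosen, set

$$
L_k=\ell^kL_0,\qquad \tau_k=L_k^{-\sigma},\qquad \mathbb G_k=(L_k/d)\,\mathbb Z^d .
$$

Every point of $\mathbb R^d$ is within $L_k/2$ of a site of $\mathbb G_k$.

Fix an energy $E$ and a constant $\Theta$. A site $u\in\mathbb G_0$ is *regular* if the sum of $\|J(x-y)\|$ over the bonds inside $B(u,8L_0)$ is at most $\Theta$. Otherwise it is *bad*. Once bad sites are defined up to level $k-1$, let

$$
\mathcal U_{k-1}=\bigcup_{j<k}\ \bigcup_{u\in\mathbb G_j\text{ bad}}B(u,3L_j),\qquad \mathcal U_{-1}=\emptyset .
$$

For $k\ge1$, a site $u\in\mathbb G_k$ is

- *regular* if $n(B(u,8L_k))\le3|B(u,8L_k)|$;
- *resonant* if $\operatorname{dist}(E,\operatorname{spec}A^{B(u,r)})\le L_k^{-\gamma}$ for almost every $r\in[4L_k,5L_k]$;
- *crossed* if a path in $\mathcal U_{k-1}$ joins $B(u,L_k)$ to the complement of $B(u,2L_k)$.

It is *bad* if it is irregular, resonant or crossed. A site which is not bad is *good*. These words always refer to a given level. By induction, the status of $u\in\mathbb G_k$ depends only on the particles in $B(u,8L_k)$.

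Let $A_k$ be the part of (1) coming from bonds shorter than $L_k$. Put $T_k=A_k-A_{k-1}$, with $A_{-1}=0$. Set $t_0=2\Theta$ and $t_k=C_1\tau_k$ for $k\ge1$, where $C_1=C_1(d,m)\ge1$ is so large that

$$
t_k\ge\tau_{k-1},\qquad t_k/2\ge 3|B(0,8L_k)|\,m(m+1)L_{k-1}^{-a}.
$$

Consider any sum of bond terms in which the norms $\|J\|$ at each particle add up to at most $t/2$. By the Schur test, both this sum and its commutator with an indicator function have norm at most $t$. In particular, if every point of $Z$ is within $4L_k$ of a regular site of $\mathbb G_k$, then

$$
\|T_k\psi\|_Z\le t_k\|\psi\|_{Z^{L_k}}.\tag{7}
$$

Finally, put $K_0=\max(1,t_0/\tau_0)/\Lambda$, and $K_k=10C_1(8d+1)^{d/2}L_k^\gamma$ for $k\ge1$.

**Lemma 5.** *One can choose $L_0\ge2d$, $\Theta$ and $\Lambda\ge1$, depending only on $d$ and $m$, so that*

$$
\sum_{k\ge0}t_kK_k\le\tfrac14\tag{8}
$$

*and, for all $|E|\ge\Lambda$, $u\in\mathbb G_k$ and $B=B(u,8L_k)$,*

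$$
\mathbb P_B(u\text{ is bad})\le L_k^{-p}\quad(k\ge0),\qquad \mathbb P_B(u\text{ is crossed})\le CL_k^{-4\sigma}\quad(k\ge1).\tag{9}
$$

*Proof.* Assume the first bound in (9) at level $k$. Suppose that $u\in\mathbb G_{k+1}$ is crossed, and stop the path when it leaves $B(u,2L_{k+1})$.

Every point $s$ of this path is within $6L_k$ of a bad site of $\mathbb G_k$. Indeed, take $u'\in\mathbb G_k$ within $L_k/2$ of $s$, and follow the path from $s$ until it leaves $B(u',2L_k)$. This happens in at least one direction. If that piece lies in $\mathcal U_{k-1}$, then $u'$ is crossed. Otherwise it meets $B(u'',3L_k)$ for some bad $u''\in\mathbb G_k$.

Apply this to points of the path at distances $L_{k+1}+30iL_k$ from $u$, for $1\le i\le N$. We obtain $N$ bad sites whose balls of radius $8L_k$ are disjoint and lie in $B=B(u,8L_{k+1})$. Condition successively on the exterior of each ball, and sum over the possible sites. This gives

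$$
\mathbb P_B(u\text{ is crossed})\le(C\ell^d)^NL_k^{-Np}\le CL_{k+1}^{-4\sigma}.
$$

Together with (3) and (6), it follows that

$$
\mathbb P_B(u\text{ is bad})\le e^{-|B|}+CL_{k+1}^{-2p}+CL_{k+1}^{-4\sigma}\le L_{k+1}^{-p},
$$

provided $L_0$ is large. Since $\gamma<\sigma$, a large $L_0$ also gives $\sum_{k\ge1}t_kK_k\le1/8$. Fix such an $L_0$; it does not depend on $\Theta$ or $\Lambda$.

At level zero, the conditional mean number of particles in $B$ is at most $|B|$. That of pairs closer than $\delta$ is at most $C|B|\delta^d$. Hence a large $\Theta$ starts the induction. Finally, choose $\Lambda$ so that $t_0K_0\le1/8$. ∎

### Cutting an approximate eigenvector

For a vector $\psi$ and a bounded set $Z$, define the defect

$$
e_k(Z)=\|(A_k-E)\psi\|_Z+\tau_k\|\psi\|_Z .
$$

The next lemma is deterministic. Its main feature is that no resolvent norm appears in (ii).

**Lemma 6.** *Let $|E|\ge\Lambda$.*

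*(i) If $k\ge0$ and all sites of $\mathbb G_k\cap Z^{L_k}$ are good, then $\|\psi\|_Z\le K_k\,e_k(Z^{5L_k})$ for every $\psi$.*

*(ii) Let $k\ge1$, and let $u\in\mathbb G_k$ be regular and not crossed. There is a set $\Omega$ with $B(u,L_k)\subset\Omega\subset B(u,2L_k)$ such that, for every $\psi$ and every $r\in[4L_k,5L_k]$,*

$$
\big\|(A^{B(u,r)}-E)\mathbf 1_\Omega\psi\big\|\le5C_1\,e_k\big(B(u,4L_k)\big).
$$

*Proof.* At level zero, (7) gives $|E|\,\|\psi\|_Z\le\|(A_0-E)\psi\|_Z+t_0\|\psi\|_{Z^{L_0}}$, which implies (i). Assume (i) at all levels below $k$. We prove (ii), and then (i), at level $k$.

Let $\Omega$ be the union of $B(u,L_k)$ and the components of $\mathcal U_{k-1}$ which meet this ball. Since $u$ is not crossed, $\Omega\subset B(u,2L_k)$. The components are open, so the boundary $\Sigma=\partial\Omega$ is disjoint from $\mathcal U_{k-1}$. Thus all sites of $\mathbb G_j\cap\Sigma^{3L_j}$ are good for $j<k$. By (i),

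$$
\|\psi\|_{\Sigma^{2L_j}}\le K_j\epsilon_j,\qquad\text{where }\ \epsilon_j=e_j(\Sigma^{7L_j}).\tag{10}
$$

For $1\le j<k$, write $A_{j-1}=A_j-T_j$. Using (7), (10) and $7L_{j-1}\le L_j$, we get

$$
\epsilon_{j-1}\le\epsilon_j+(t_j+\tau_{j-1})\|\psi\|_{\Sigma^{2L_j}}\le(1+2t_jK_j)\,\epsilon_j .
$$

By (8), $\epsilon_j\le2\epsilon_{k-1}$ for all $j<k$.

The commutator $[T_j,\mathbf 1_\Omega]$ involves only bonds shorter than $L_j$ with exactly one end in $\Omega$. Both ends of such a bond lie in $\Sigma^{L_j}$. Therefore

$$
\|[A_{k-1},\mathbf 1_\Omega]\psi\|\le\sum_{j<k}t_j\|\psi\|_{\Sigma^{L_j}}\le2\epsilon_{k-1}\sum_{j<k}t_jK_j\le\epsilon_{k-1}.
$$

It follows, using (7) once more, that

$$
\|(A_{k-1}-E)\mathbf 1_\Omega\psi\|\le2e_{k-1}\big(B(u,3L_k)\big)\le2\|(A_k-E)\psi\|_{B(u,4L_k)}+4t_k\|\psi\|_{B(u,4L_k)} .
$$

On $\mathbf 1_\Omega\psi$, the operators $A^{B(u,r)}$ and $A_{k-1}$ differ only by bonds inside $B(u,r)$ of length at least $L_{k-1}$. Since $u$ is regular, these contribute at most $t_k\|\psi\|_\Omega$. This proves (ii).

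If $u$ is good, we can choose $r$ with $\|(A^{B(u,r)}-E)^{-1}\|\le L_k^\gamma$. Then (ii) gives

$$
\|\psi\|_{B(u,L_k)}\le5C_1L_k^\gamma\,e_k\big(B(u,4L_k)\big).
$$

Square this and sum over $u\in\mathbb G_k\cap Z^{L_k}$. The small balls cover $Z$. The large balls lie in $Z^{5L_k}$ and cover each point at most $(8d+1)^d$ times. This proves (i). ∎

## 4. The localized tails

We now prove Theorem 1. Fix $k\ge1$, and write $L=L_k$ and $\tau=\tau_k$. Let $u\in\mathbb G_k$ satisfy $12L\le|u|\le14\ell L$. Let $\xi$ run over the $d\,n(Q)$ coordinate vectors at the particles of $Q$. We claim that

$$
\mathbb E\sum_\xi\ \sup_{|f|\le\mathbf 1_{\mathcal T}}\|f(A)\xi\|_{B(u,L)}^2\le C_\beta\,L^{3d/2-\sigma}\log^2L.\tag{11}
$$

By (3), $\mathbb E\sum_\xi\|A\xi\|^2\le C_\beta$. So the part of $f$ supported in $\{|\lambda|>L^\sigma\}$ contributes at most $C_\beta L^{-2\sigma}$, and we may discard it. Cover the rest of $\mathcal T$ by at most $CL^{2\sigma}$ disjoint intervals $\Delta_j\subset\mathcal T$ of length $\tau$. Let $E_j$ be their midpoints, and let $P_j=\mathbf 1_{\Delta_j}(A)$.

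Put $R=20\ell L$. Let $\mathcal G$ be the event that

- the sites $0$ and $u$ of $\mathbb G_k$ are regular, and are not crossed at any of the energies $E_j$;
- $n(B(0,2^iR))\le3|B(0,2^iR)|$ for all $i\ge0$.

By (3) and (9), $\mathbb P(\mathcal G^c)\le CL^{-2\sigma}$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $CL^{-\sigma}$ to (11).

On $\mathcal G$, the row and column sums of the block norms of $\mathbf 1_{B(0,R)}(A-A_k)$ are at most $CL^{d-a}=C\tau$. Hence, at energy $E_j$, every $\psi\in\operatorname{Ran}P_j$ has $e_k(B(0,R))\le C\tau\|\psi\|$.

Fix $r\in[4L,5L]$ and introduce the normal matrices

$$
G_j=(A^{B(u,r)}-E_j-i\tau)^{-1},\qquad G_j^0=(A^{B(0,4L)}-E_j-i\tau)^{-1}.
$$

Let $\Omega_j$ be the set given by Lemma 6(ii) at the site $u$ and energy $E_j$. Then $F_j=G_j^{-1}\mathbf 1_{\Omega_j}P_j$ satisfies

$$
\|F_j\|\le C\tau,\qquad \mathbf 1_{B(u,L)}P_j=\mathbf 1_{B(u,L)}G_jF_j .
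$$

The same argument applies at the origin. Taking adjoints there, and using $Q\subset B(0,L)$, gives

$$
\|P_j\xi\|\le C\tau\|G_j^0\xi\|.\tag{12}
$$

Put $w_j=F_jf(A)\xi$, so that $\|w_j\|\le C\tau\|P_j\xi\|$. On $B(u,L)$ we have $f(A)\xi=\sum_jG_jw_j$. Normality gives $|\langle\varphi,G_jw_j\rangle|\le\||G_j|^{1/2}\varphi\|\,\|G_j\|^{1/2}\|w_j\|$ for every $\varphi$. By the Cauchy–Schwarz inequality,

$$
\Big\|\sum_jG_jw_j\Big\|^2\le\Big\|\sum_j|G_j|\Big\|\ \sum_j\|G_j\|\,\|w_j\|^2 .
$$

The energies $E_j$ are $\tau$-separated, so the spectral theorem gives

$$
\Big\|\sum_j|G_j|\Big\|\le C\tau^{-1}\log L,\qquad \sum_j\tau^2\|G_j^0\xi\|^2\le C.\tag{13}
$$

Combining these bounds with (12), we obtain on $\mathcal G$

$$
\sup_f\|f(A)\xi\|_{B(u,L)}^2\le C\tau\log L\,\sum_j\|G_j\|\ \tau^2\|G_j^0\xi\|^2.\tag{14}
$$

Average (14) over $r$, and bound the expectation of its right side without the restriction to $\mathcal G$. The vectors $G_j^0\xi$ are determined by the particles outside $B=B(u,8L)$. Since $\|G_j\|\le1/\tau$, Lemma 4 gives

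$$
\frac1L\int_{4L}^{5L}\mathbb E_B\|G_j\|\,dr\le1+\int_1^{1/\tau}\frac{CL^{3d/2}}t\,dt\le CL^{3d/2}\log L .
$$

The second bound in (13) now proves (11).

A bounded number of the balls $B(u,L_k)$ cover the shell $13L_k\le|y|\le13L_{k+1}$. Hence

$$
M_q(\mathcal T)\le C_{\beta,q}\Big(1+\sum_{k\ge1}L_k^{q+3d/2-\sigma}\log^2L_k\Big),
$$

which is finite for $q<\sigma-3d/2=m+2-5d/2$.

By translation invariance, almost surely the supremum in (5) is finite at every particle. For each coordinate vector $\xi$, the orbit $\{e^{itA}\mathbf 1_{\mathcal T}(A)\xi\}_{t\in\mathbb R}$ is then precompact. A vector with precompact orbit lies in the pure point subspace, by the RAGE theorem [10]. So the spectrum in $\mathcal T$ is pure point.

For an eigenvalue $\lambda\in\mathcal T$, the vectors $\mathbf 1_{\{\lambda\}}(A)\xi$ have finite moments of order $q$ and span a dense subspace of the eigenspace. The Gram–Schmidt procedure gives the required basis. ∎

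## 5. The centre of the spectrum

A uniform displacement costs no energy, and we shall see that modes with small eigenvalues must be able to reproduce it. This could happen without any spreading if there were localized exact zero modes. We first exclude these, using the tail of the potential: a few distant particles act on a whole region as a potential of definite sign.

In this section and the next, constants may depend on the state.

**Lemma 7.** *If $m>d$, then $\mathcal D(\{0\})=0$.*

*Proof.* Let $P$ project onto $\ker A$. We first show that, almost surely, for every particle $x$, every $i\le d$ and every $\psi\in\ker A$ with $\psi_x=0$,

$$
\sum_{y\ne x}\overline{\psi_y}\cdot\partial_iJ(x-y)\,\psi_y=0.\tag{15}
$$

Fix a typical configuration, and add a particle at $x+t\mathbf e_i$, where $\mathbf e_i$ is a coordinate direction. The resulting operators $A(t)$ have a common domain. Away from collisions, they differ by bounded operators which are norm differentiable in $t$.

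Suppose that for uncountably many $t$ there is a unit vector $\psi(t)\in\ker A(t)$ with $\langle\psi(t),A'(t)\psi(t)\rangle\ne0$. By separability, one of the points $(t,\psi(t))$ is a limit of other such points $(s,\psi(s))$. But $\langle\psi(s),(A(s)-A(t))\psi(t)\rangle=0$. Dividing by $s-t$ and passing to the limit gives a contradiction. The exceptional positions therefore have Lebesgue measure zero, and (2) proves (15).

Now suppose that $\alpha=\mathcal D(\{0\})>0$. Homogeneity and (1) give

$$
\sum_{i=1}^d\partial_iJ(\mathbf e_i)=-a\sum_{i=1}^dJ(\mathbf e_i)=-am(a-d)\,\mathrm{Id}.
$$

Since $am(a-d)>1$, there is $\theta\in(0,1/4)$ such that, for all $R>0$,

$$
\sum_i\partial_iJ(x_i-y)\le-R^{-a-1}\,\mathrm{Id}\qquad\text{if }|x_i-R\mathbf e_i|\le\theta R\text{ and }|y|\le\theta R.\tag{16}
$$

Let $B=B(0,\theta R)$ and $\Gamma=P\mathbf 1_BP$. Translation invariance and dominated convergence give

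$$
\mathbb E\operatorname{Tr}\Gamma=\alpha|B|,\qquad \mathbb E\operatorname{Tr}(\Gamma-\Gamma^2)=\mathbb E\|\mathbf 1_{B^c}P\mathbf 1_B\|_2^2=o(R^d).
$$

For fixed $\eta\in(0,1)$, let $k_R$ be the number of eigenvalues of $\Gamma$ above $1-\eta$. Then $k_R\ge\operatorname{Tr}\Gamma-\eta^{-1}\operatorname{Tr}(\Gamma-\Gamma^2)$, so $\mathbb Ek_R\ge(\alpha-o(1))|B|$.

Let $n_R$ be the number of particles in $\bigcup_iB(R\mathbf e_i,2\delta R)$. Choose $\delta<\theta$, independent of $\eta$ and $R$, with $d\,\mathbb En_R\le\alpha|B|/2$. Since $k_R\le d\,n(B)$, the Cauchy–Schwarz inequality and (3) show that $\mathbb P(k_R>d\,n_R)$ stays bounded away from zero as $R\to\infty$.

The Gibbs property implies that $X\neq\emptyset$ almost surely. So, with probability tending to one, each ball $B(R\mathbf e_i,\delta R)$ contains a particle $x_i$.

When both events occur, counting dimensions gives a unit vector $\psi\in\ker A$ which vanishes on all the balls $B(R\mathbf e_i,2\delta R)$ and has $\|\psi\|_B^2\ge1-\eta$. Sum (15) over the pairs $(x_i,i)$, and use (16) for $y\in B$. We obtain

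$$
0\le-(1-\eta)R^{-a-1}+C\eta\,(\delta R)^{-a-1}.
$$

This is false for small $\eta$. ∎

*Proof of Theorem 2.* Let $P^\varepsilon=\mathbf 1_{[-\varepsilon,\varepsilon]}(A)$, and consider the truncated translation $\xi_R(x)=\chi_R(x)\mathbf e_1$. By (3) and (4),

$$
\mathbb E\|A\xi_R\|^2\le CR^{d-2}+CR^{3d-2a}=o(R^d).
$$

Hence

$$
\mathbb E\langle\xi_R,P^\varepsilon\xi_R\rangle\ge\mathbb E\|\xi_R\|^2-\varepsilon^{-2}\,\mathbb E\|A\xi_R\|^2=(\rho-o(1))\int\chi_R^2 .
$$

On the other hand, $\langle\xi_R,P^\varepsilon\xi_R\rangle\le\sum_x\chi_R(x)^2\sum_y\|P^\varepsilon_{yx}\|_2$. Taking expectations and letting $R\to\infty$ gives the sum rule

$$
\mathbb E\sum_{x\in Q}\sum_y\|P^\varepsilon_{yx}\|_2\ge\rho\qquad\text{for every }\varepsilon>0 .
$$

Split the sum at $|x-y|=r\ge1$, and apply the Cauchy–Schwarz inequality to each part. The two-point function is at most one, so for $q>d$

$$
\rho\le Cr^{d/2}\,\mathcal D([-\varepsilon,\varepsilon])^{1/2}+C_q\,r^{(d-q)/2}M_q([-\varepsilon,\varepsilon])^{1/2}.
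$$

Suppose that $M_q([-\varepsilon_0,\varepsilon_0])$ is finite for some $\varepsilon_0>0$. Let first $\varepsilon\to0$, using Lemma 7, and then $r\to\infty$. This gives $\rho=0$, a contradiction. ∎

## 6. The pair modes

We turn to Theorem 3. Let $\tilde A=A$ for the stable tail and $\tilde A=-A$ for the unstable one. The term of $\tilde A$ belonging to a bond $\{x,y\}$ has the eigenvalue $\kappa|x-y|^{-a}$ on a $g$-dimensional space $\mathcal F_{xy}$ of vectors $(\delta_x-\delta_y)\otimes e$. It is nonpositive on the orthogonal complement.

Put $b=m/a<1$, $h=\log\lambda$ and $s=(\lambda/\kappa)^b$. Then $\nu=\frac12\mathbb E[e^{-2\beta U(0)}]\,\Psi(s)$, where

$$
\Psi(s)=\int_{V(y)>s}e^{-\beta V(y)}\,dy\sim c\,s^{-1-d/m}e^{-\beta s}.
$$

Since $b<1$, changing $\lambda$ by $O(h^3)$ changes $\Psi(s)$ by a factor $1+o(1)$.

Call a particle $x$ *heavy* if $\kappa W(x)>\lambda-h^3$. Call a pair $\{x,y\}$ a *dimer* if

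$$
\kappa|x-y|^{-a}>\lambda+h^2\qquad\text{and}\qquad W(x),\,W(y)\le|x-y|^{-a}+h .
$$

For large $\lambda$, distinct dimers are disjoint and consist of heavy particles. A heavy particle which belongs to no dimer is a *stray*. Below, density means mean number per unit volume.

**Lemma 8.** *Dimers have density $(1+o(1))\nu$, and strays have density $o(\nu)$.*

*Proof.* Applying (2) twice, we find that the density of dimers is

$$
\frac12\int_{\kappa|y|^{-a}>\lambda+h^2}e^{-\beta V(y)}\,\mathbb E\big[e^{-\beta U(0)-\beta U(y)}\mathbf 1\{W(0),W(y)\le h\}\big]\,dy .
$$

This is asymptotic to $\nu$ by bounded convergence. It remains to bound the density of heavy particles by $(2+o(1))\nu$.

Let $x$ be heavy, let $y$ be its nearest neighbour, and put $U'=U(x)-V(x-y)$. No term of $W(x)$ exceeds $|x-y|^{-a}$. Concavity of $t\mapsto t^b$ therefore gives

$$
s':=\big((\lambda-h^3)/\kappa\big)^b<W(x)^b\le V(x-y)+bU' .
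$$

If $bU'>s'/2$, then $U(x)>(1+c')s'$ with $c'=(1-b)/(2b)$. By (2), such particles have density at most $e^{-\beta(1+c')s'}=o(\nu)$.

The remaining heavy particles have density at most

$$
\mathbb E\Big[\mathbf 1\{bU(0)\le s'/2\}\,e^{-\beta U(0)}\int e^{-\beta V(y)-\beta U(y)}\,dy\Big].
$$

Here the integral is restricted by the two conditions

$$
V(y)>s'-bU(0),\qquad \kappa\big(|y|^{-a}+W(0)\big)>\lambda-h^3 .
$$

The first condition bounds the bracket by $Ce^{-\beta(1-b)U(0)}\Psi(s)\le C\Psi(s)$. For a fixed configuration, the second bounds it by $(1+o(1))e^{-2\beta U(0)}\Psi(s)$. Dominated convergence completes the proof. ∎

*Proof of Theorem 3(a).* Any bond contributes at most $\kappa|x-y|^{-a}(|\psi_x|^2+|\psi_y|^2)$ to $\langle\psi,\tilde A\psi\rangle$. Suppose that $\psi$ is finitely supported, vanishes on the strays, and is orthogonal to $\mathcal F_{xy}$ for every dimer. The dimer bonds then contribute at most zero, so

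$$
\langle\psi,\tilde A\psi\rangle\le(\lambda-h^3)\|\psi\|^2.\tag{17}
$$

The same argument applies to the Hessian of a ball. There it imposes $g$ linear conditions per dimer and $d$ per stray. The min–max principle, Lemma 8 and the infinite-volume limit give $\mathcal D(I_\lambda)\le(g+o(1))\nu$.

For a dimer, let $\Pi$ project onto $\mathcal F_{xy}$. Put $\mu=\kappa|x-y|^{-a}$ and $P=\mathbf 1_{[\mu-h^2,\,\mu+h^2]}(\tilde A)$. The other bonds at $x$ and $y$ have total strength $O(h)$, so

$$
\|(\tilde A-\mu)\Pi\|\le Ch,\qquad \|(1-P)\Pi\|\le C/h.\tag{18}
$$

Since $P\le\mathbf 1_{I_\lambda}(A)$, the two particles together carry spectral weight at least $\operatorname{Tr}(\Pi P)=g-o(1)$ in $I_\lambda$. Thus $\mathcal D(I_\lambda)\ge(g-o(1))\nu$. ∎

Part (b) requires more, because a dimer could hybridize with a distant one of almost the same frequency. Theorem 1 shows that this is atypical.

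*Proof of Theorem 3(b).* Choose $q$ with $d<q<m+2-5d/2$, and put $R=(\lambda\nu)^{-1/d}$. We discard three classes of dimers.

- Those with another dimer within distance $5R$. By (2), their density is at most $CR^d\Psi(s)^2=o(\nu)$.
- Among the rest, those with a stray within distance $2R$. Each stray accounts for at most one of them, so their density is $o(\nu)$.
- Those with a particle at which the supremum in (5), for $I=\mathcal T$, exceeds $\lambda/\nu$. By Theorem 1 and Markov's inequality, their density is $O(\nu/\lambda)$.

Fix a remaining dimer $\{x,y\}$, and let $B=B(x,R)$. For a unit vector $\varphi\in\mathcal F_{xy}$ and $t\in\mathbb R$, put $\psi=e^{itA}P\varphi$. Then $\|(\tilde A-\mu)\psi\|\le Ch$. Since $q>d$ and $\nu$ decays faster than any power of $\lambda$,

$$
\|\psi\|_{B^c}^2\le CR^{-q}\lambda/\nu\le\lambda^{-2}.
$$

We also have $\|\mathbf 1_BA\mathbf 1_{B^c}\|\le C\lambda$, by the Schur test. Indeed, the dimer bond does not enter, and no other particle of $B(x,2R)$ is heavy. A column indexed by a particle outside $B(x,2R)$ has sum at most $Cn(B)R^{-a}$. This is $O(h)$, because each particle of $B$ outside the dimer contributes at least $R^{-a}$ to $W(x)-|x-y|^{-a}$.

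The vector $\psi'=\psi-\Pi\psi-\mathbf 1_{B^c}\psi$ satisfies the conditions for (17). Therefore

$$
h^3\|\psi'\|^2\le\langle\psi',(\mu-\tilde A)\psi'\rangle\le Ch\,\|\psi'\| .
$$

With (18), this gives $\|(1-\Pi)e^{itA}\Pi\|\le C/h$ for all $t$. Using both signs of $t$, we obtain

$$
\sup_t\big\|e^{itA}\Pi e^{-itA}-\Pi\big\|\le C/h .
$$

By the mean ergodic theorem in the Hilbert–Schmidt class, the time averages of $e^{itA}\Pi e^{-itA}$ converge to an operator $\bar\Pi$ commuting with $A$. It satisfies $\|\bar\Pi-\Pi\|\le C/h$. Its spectral projection on $(1/2,\infty)$ also commutes with $A$ and is within $C/h$ of $\Pi$, so it has rank $g$.

The range of this projection is spanned by $g$ orthonormal eigenvectors of $A$, each within $C/h$ of a unit vector of $\mathcal F_{xy}$. By (18), their eigenvalues for $\tilde A$ are $\mu+O(h)$, and hence exceed $\lambda$. ∎

## 7. Comparison with other approaches

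The theories of [5–7] keep the pair correlation function and discard the geometry. For scalar matrices of that kind, convergence of the spectrum was proved by Campbell and O'Rourke [11]. Theorem 3 shows that pair information does determine the far tails of the true spectrum, at any density. Indeed, by (2),

$$
\nu(\lambda)\sim\frac{\rho^2}{2}\int_{\kappa|y|^{-a}>\lambda}g^{(2)}(y)\,dy ,
$$

where $g^{(2)}$ is the pair correlation function. The description of high-frequency modes by close pairs appears in [5, 6] and in the work of Larsen and Stratt [12]. On the other hand, the scrambled one-dimensional model was found in [5, 6] to have strongly localized modes as $\lambda\to0$. For the true one-dimensional liquid, Theorem 2 rules out localization there in the sense of (5) with $q>1$.

Localization with power-law hopping is known for lattice models, by fractional moments [13] and by multiscale methods [14–16]; see [17] for resonator arrays. Some of these results allow slower decay than ours. They use random site variables which can be changed while the geometry stays fixed, and (1) has no such variables. For positional disorder, Germinet, Hislop and Klein [18] treat Schrödinger operators with Poisson impurities at the bottom of the spectrum. We know of no earlier proof of localization for the Hessian of an interacting continuum liquid.

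Several ingredients have clear precedents. Lemma 4 is an estimate of Wegner's type [19], obtained along a vector field as in the work of Hislop and Klopp [20]. The identity for $\mathbb E_BS^2$ is the one behind Mermin's classical inequality [21]. The induction on scales belongs to the scheme of Fröhlich and Spencer [22], with the constant scale ratio used in [23]. The crossing argument follows Gouéré's treatment of continuum percolation [24]. The additional step is Lemma 6(ii). Cutting along a surface which is good at all smaller scales costs only a constant, and this keeps the required exponent well below $m=12$.

The role of the acoustic sum rule in preventing localization is discussed physically in [25, 26]. Theorem 2 makes this obstruction rigorous without any stability assumption. Its logic resembles that of Germinet, Klein and Schenker [27], who use the Hall conductance to exclude dynamical localization. In Lemma 7, the separability argument is standard, and the count of concentrated vectors by two traces goes back to Landau [28].

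## 8. Conclusion

For the three-dimensional $r^{-12}$ liquid, both tails of the INM spectrum are localized in every translation-invariant Gibbs state, and are asymptotically made of pair modes. For $3<q<13/2$, the moment which is finite in the tails is infinite around zero. This establishes, for the true Hessian, the localized tails and the pair picture suggested by [5, 6].

Some questions remain open. Theorem 2 does not say whether the divergence comes from an interval of extended modes or from a localization length which diverges only at zero. Nor does it say that the unstable side alone produces it, so the scenario of [2] is neither confirmed nor excluded. The threshold $\Lambda z^{(m+2)/d}$ and the restrictions on $m$ are not claimed to be optimal. Finally, Lemma 4 uses the homogeneity of the potential, and the Lennard-Jones liquid would need a substitute for it.

## References

[1] T. Keyes, J. Phys. Chem. A **101**, 2921 (1997).

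[2] S. D. Bembenek and B. B. Laird, Phys. Rev. Lett. **74**, 936 (1995).

[3] S. Ciliberti and T. S. Grigera, *Localization threshold of Instantaneous Normal Modes from level-spacing statistics*, arXiv:cond-mat/0404469.

[4] V. I. Clapa, T. Kottos and F. W. Starr, J. Chem. Phys. **136**, 144504 (2012).

[5] A. Cavagna, I. Giardina and G. Parisi, *A new approach for the analytic computation of the Instantaneous Normal Modes spectrum*, arXiv:cond-mat/9910289.

[6] A. Cavagna, I. Giardina and G. Parisi, Phys. Rev. Lett. **83**, 108 (1999).

[7] S. Ciliberti, T. S. Grigera, V. Martín-Mayor, G. Parisi and P. Verrocchio, *Anderson localization in Euclidean random matrices*, arXiv:cond-mat/0403122.

[8] D. Ruelle, Commun. Math. Phys. **18**, 127 (1970).

[9] X. X. Nguyen and H. Zessin, Math. Nachr. **88**, 105 (1979).

[10] M. Aizenman and S. Warzel, *Random Operators* (American Mathematical Society, 2015), Chapter 2.

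[11] A. Campbell and S. O'Rourke, *Spectrum of Lévy–Khintchine random Laplacian matrices*, arXiv:2210.07927.

[12] R. E. Larsen and R. M. Stratt, J. Chem. Phys. **110**, 1036 (1999).

[13] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[14] Y. Shi, *A multi-scale analysis proof of the power-law localization for random operators on $\mathbb Z^d$*, arXiv:2004.07520.

[15] W. Jian and Y. Sun, *Dynamical localization for polynomial long-range hopping random operators on $\mathbb Z^d$*, arXiv:2108.03589.

[16] H. Jiang and Y. Shi, *Localization for Anderson models with power-law hopping at non-subcritical decay exponents*, arXiv:2612.05335.

[17] H. Ammari, X. Fu, W. Jing, J. Qiu and A. Uhlmann, *Anderson localisation in infinite and finite resonator crystals with long-range interactions*, arXiv:2611.03286.

[18] F. Germinet, P. D. Hislop and A. Klein, *Localization for Schrödinger operators with Poisson random potential*, arXiv:math-ph/0603033.

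[19] F. Wegner, Z. Phys. B **44**, 9 (1981).

[20] P. D. Hislop and F. Klopp, J. Funct. Anal. **195**, 12 (2002).

[21] N. D. Mermin, Phys. Rev. **176**, 250 (1968).

[22] J. Fröhlich and T. Spencer, Commun. Math. Phys. **88**, 151 (1983).

[23] F. Germinet and A. Klein, Commun. Math. Phys. **222**, 415 (2001).

[24] J.-B. Gouéré, Ann. Probab. **36**, 1209 (2008).

[25] S. Mossa, G. Ruocco and W. Schirmacher, *Classical versus quantum Anderson localization in disordered systems*, arXiv:2606.28262.

[26] M. Weigmann, L. Schaefer and B. Drossel, *Localization in tight-binding models with power-law distributed couplings*, arXiv:2609.34767.

[27] F. Germinet, A. Klein and J. H. Schenker, Ann. of Math. **166**, 215 (2007).

[28] H. J. Landau, Acta Math. **117**, 37 (1967).
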